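\documentclass[12pt]{article}

\usepackage{amsfonts,amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{note}{Note}

\newcommand{\R}{\mathbb{R}}
\newcommand{\nbar}{\overline{n}}
\newcommand{\fA}{\mathfrak{A}}
\newcommand{\fB}{\mathfrak{B}}

\begin{document}

\title{A short proof of the \'{U}beda identities for multivariate measures of concordance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For measures of concordance satisfying Taylor's axioms, the \'{U}beda identities express the concordance of an odd-dimensional copula through that of its even-dimensional marginals. Under these axioms we give the following: (1) A short, self-contained proof of the identities, in their general form and with their explicit coefficients, based on the symmetry of one polynomial under $t\mapsto -1-t$. (2) Taylor's reflection-reduction formula and complementarity principle as by-products. (3) A proof that the transition constants $r_n$, $n\geq 2$, are positive.
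\end{abstract}

\section{Introduction}

Scarsini's axioms for bivariate measures of concordance \cite{Scarsini84} were carried to higher dimensions by Dolati and \'{U}beda-Flores \cite{Dolati06} and by Taylor \cite{Taylor07}. We use Taylor's version throughout. \'{U}beda-Flores observed that the concordance of a $3$-copula is the average of the concordances of its three bivariate marginals. Taylor \cite[Theorem 6]{Taylor08} extended this to all odd dimensions. The resulting \emph{\'{U}beda identities}, which he singles out in \cite{Taylor16} as the most interesting of the results of \cite{Taylor08}, are our subject.

We know of two earlier arguments for general measures of concordance. The one in \cite{Taylor08} develops a calculus of sums over marginals, uses it to prove a reflection-reduction formula, and then removes the odd-dimensional terms by an induction involving triple sums. The one in \cite[Theorems 7 and 8]{Taylor16} is shorter. It also starts from reflection-reduction, and it identifies the coefficients only under an extra assumption: for each $p$ there must be a $2p$-copula of nonzero concordance whose $(2p-1)$-marginals are all the independence copula. That assumption can fail \cite[Example 3]{Taylor16}. For the special case of Kendall's tau, related reductions appear in \cite{Genest11} and \cite{McNeil22}.

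Why should such identities hold? Our answer is the following.

Add up the concordances of the marginals of an $n$-copula in each dimension and use the totals, suitably weighted, as the coefficients of a polynomial $P$. The axioms give $P(-1-t)=(-1)^nP(t)$. Now every polynomial that changes sign under $t\mapsto-1-t$ is a linear combination of the polynomials
\[
  t^{2p+1}+(1+t)^{2p+1},\qquad p\geq 0,
\]
and for these the identity to be proved is exactly the recursion that defines Taylor's coefficients. Thus we need no reflection-reduction formula, no successive elimination of odd terms, and no special copulas.

The ingredients have precedents. Lemma \ref{sumlemma} below is the extended Transition Property of \cite[Theorem 5]{Taylor16}; we include its proof. The equation $P(-1-t)=\pm P(t)$ is a familiar form of the Dehn--Sommerville relations, and our two expansions of $P$ copy the passage between $f$-vectors and $h$-vectors; see \cite[Chapter 9]{Grunbaum67} and \cite{Knill19}. Analogous reductions for volumes and angle sums of simplices go back to Schl\"{a}fli; see \cite{Peschl55} and \cite{Guinand59}. We therefore claim no novelty for the algebra. Our contribution is to see that the axioms yield this functional equation directly and that Taylor's recursion then finishes the proof.

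Section 2 fixes the notation. Section 3 contains the following:
\begin{itemize}
  \item The proof of the \'{U}beda identities, which is complete in Section \ref{mainsec}.
  \item The reflection-reduction formula and complementarity principle of \cite{Taylor08}, both read off from Lemma \ref{sumlemma}.
  \item A separate argument showing that $r_n>0$ for $n\geq2$. This answers the first half of Question 1 of \cite{Taylor08}.
\end{itemize}

\section{Copulas and measures of concordance}

\subsection{Reflections and marginals}

An $n$-copula $C$ is the joint distribution function on $[0,1]^n$ of a random vector $(U_1,\cdots,U_n)$ whose coordinates are uniform on $[0,1]$. As usual, $M(t_1,\cdots,t_n)=\min_i t_i$ and $\Pi(t_1,\cdots,t_n)=t_1\cdots t_n$. Let $\nbar=\{1,\cdots,n\}$, and write $|S|$ for the cardinality of $S$.

For $S\subseteq\nbar$, the \emph{reflection} $\sigma_S^*(C)$ is the $n$-copula obtained by replacing $U_i$ with $1-U_i$ for each $i\in S$. For $T\subseteq\nbar$, the \emph{marginal} $C_T$ is the $(n-|T|)$-copula obtained by \emph{deleting} the $U_i$ with $i\in T$ and keeping the others in order. (In \cite{Taylor08} this is called the proper copula of $C_T$.) For one-element sets we write $\sigma_i^*(C)$ and $C_i$.

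\subsection{The axioms}

A \emph{measure of concordance} consists of real-valued functions $\kappa_n$ on the $n$-copulas and real numbers $r_n$, for $n\geq2$, with the following properties.
\begin{description}
  \item[A1. (Normalization)] $\kappa_n(M)=1$ and $\kappa_n(\Pi)=0$.
  \item[A2. (Monotonicity)] $\kappa_n(A)\leq\kappa_n(B)$ if $A\leq B$ and $\sigma_{\nbar}^*(A)\leq\sigma_{\nbar}^*(B)$.
  \item[A3. (Continuity)] $\kappa_n$ is continuous under uniform convergence.
  \item[A4. (Permutation Invariance)] Permuting the coordinates does not change $\kappa_n$.
  \item[A5. (Duality)] $\kappa_n(\sigma_{\nbar}^*(C))=\kappa_n(C)$.
  \item[A6. (Reflection Symmetry Property)] $\sum_{S\subseteq\nbar}\kappa_n(\sigma_S^*(C))=0$.
  \item[A7. (Transition Property)] $\kappa_{n+1}(E)+\kappa_{n+1}(\sigma_1^*(E))=r_n\kappa_n(E_1)$ for every $(n+1)$-copula $E$.
\end{description}
We fix such a measure and put $\kappa_0=\kappa_1=0$ and $r_0=r_1=0$. Duality, applied to $\sigma_S^*(C)$, reads
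\begin{equation}\label{dual}
  \kappa_n(\sigma_{\nbar-S}^*(C))=\kappa_n(\sigma_S^*(C)).
\end{equation}

\subsection{Sums over marginals}

For an $n$-copula $C$ and $0\leq j\leq n$, set
\[
  \fB_j(C)=\sum_{T\subseteq\nbar,\ |T|=n-j}\kappa_j(C_T),
\]
\[
  a_j(C)=r_{n-1}\cdots r_j\,\fB_j(C),\qquad \fA_j(C)=r_n\,a_j(C).
\]
Here and below, the product $r_{n-1}\cdots r_j$ is $1$ when $j=n$. The quantities $\fA_j$ and $\fB_j$ are those of \cite{Taylor08}. When these definitions are applied to a marginal $C_R$, its dimension $n-|R|$ takes the place of $n$.

\section{Consequences of the axioms}

\subsection{The \'{U}beda identities}\label{mainsec}

Define $\gamma_1,\gamma_2,\cdots$ by Taylor's recursion
\begin{equation}\label{gamma}
  2\gamma_{p+1}+\sum_{k=1}^{p}\binom{2p+1}{2k-1}\gamma_k=1,\qquad p\geq0.
\end{equation}
The first values are $\frac12,-\frac14,\frac12,-\frac{17}{8}$.

\begin{theorem}[Taylor]\label{ubeda}
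Let $C$ be an $n$-copula, $R\subseteq\nbar$, and $p\geq1$, with $n-|R|\geq2p+1$. Then for every measure of concordance,
\begin{equation}\label{ubident}
  \fA_{2p+1}(C_R)=\sum_{j=1}^{p}\gamma_{p-j+1}\binom{n-|R|-2j}{2p-2j+1}\fA_{2j}(C_R).
\end{equation}
The same identity holds with $a$ in place of $\fA$.
\end{theorem}

The proof uses only A4--A7. We need two lemmas.

\begin{lemma}\label{sumlemma}
If $C$ is an $n$-copula, $T\subseteq\nbar$, and $j=n-|T|$, then
\[
  \sum_{S\subseteq T}\kappa_n(\sigma_S^*(C))=r_{n-1}\cdots r_j\,\kappa_j(C_T).
\]
\end{lemma}

\begin{proof}
First, for every $i\in\nbar$,
\begin{equation}\label{tp}
  \kappa_n(C)+\kappa_n(\sigma_i^*(C))=r_{n-1}\kappa_{n-1}(C_i).
\end{equation}
For $n\geq3$ this is A7 combined with A4. For $n=2$ the left side is half the sum in A6, by \eqref{dual}, so both sides vanish. For $n=1$ every term is zero.

Now induct on $|T|$, the case $T=\emptyset$ being trivial. Let $i=\max T$. For $S\subseteq T-\{i\}$, the terms indexed by $S$ and $S\cup\{i\}$ add up to $r_{n-1}\kappa_{n-1}(\sigma_S^*(C_i))$, by \eqref{tp}. Sum over these $S$ and apply the induction hypothesis to $C_i$ and $T-\{i\}$.
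\end{proof}

\begin{lemma}\label{polylemma}
If a real polynomial $f(t)=\sum_k c_kt^k$ satisfies $f(-1-t)=-f(t)$, then
\[
  c_0=\sum_{k\geq1}\gamma_k\,c_{2k-1}.
\]
\end{lemma}

\begin{proof}
For $p\geq0$, the polynomial $g_p(t)=t^{2p+1}+(1+t)^{2p+1}$ satisfies the hypothesis, and for it the conclusion is \eqref{gamma}. Any nonzero $f$ satisfying the hypothesis has odd degree, as its leading coefficient shows. Subtracting a multiple of some $g_p$ therefore lowers its degree and preserves the hypothesis. So $f$ is a linear combination of the $g_p$, and the conclusion is linear in $f$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ubeda}]
Since $C_R$ is itself a copula, we may take $R=\emptyset$. Write $a_j=a_j(C)$ and $P(t)=\sum_{j=0}^{n}a_jt^{n-j}$. By Lemma \ref{sumlemma} and the binomial theorem,
\[
  P(t)=\sum_{T\subseteq\nbar}t^{|T|}\sum_{S\subseteq T}\kappa_n(\sigma_S^*(C))
      =\sum_{S\subseteq\nbar}\kappa_n(\sigma_S^*(C))\,t^{|S|}(1+t)^{n-|S|}.
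\]
Replacing $t$ by $-1-t$ and $S$ by $\nbar-S$, we obtain from \eqref{dual} that
\[
  P(-1-t)=(-1)^nP(t).
\]
Differentiate this $d=n-2p-1$ times. Because $n-d$ is odd, the polynomial
\[
  f(t)=\frac{P^{(d)}(t)}{d!}=\sum_{i=0}^{2p+1}\binom{n-i}{2p+1-i}a_i\,t^{2p+1-i}
\]
satisfies $f(-1-t)=-f(t)$. Its constant term is $a_{2p+1}$, and its odd powers come from $i=2j$, with exponent $2(p-j+1)-1$. Since $a_0=0$, Lemma \ref{polylemma} gives
\[
  a_{2p+1}=\sum_{j=1}^{p}\gamma_{p-j+1}\binom{n-2j}{2p-2j+1}a_{2j}.
\]
Multiplication by $r_n$ gives \eqref{ubident}.
\end{proof}

\begin{example}
For a $5$-copula, $P(t)=a_5+a_4t+a_3t^2+a_2t^3$ must be a combination of $g_0=1+2t$ and $g_1=1+3t+3t^2+2t^3$. Hence $a_3=\frac32a_2$ and $a_5=\frac12a_4-\frac14a_2$. These are the cases $p=1$ and $p=2$ of the theorem, and the second says that
\[
  \kappa_5(C)=\tfrac12\,r_4\,\fB_4(C)-\tfrac14\,r_4r_3r_2\,\fB_2(C).
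\]
\end{example}

\begin{note}
Lemma \ref{polylemma}, applied to $(1+2t)^{2p+1}$, gives
\[
  \sum_{k=1}^{p+1}\binom{2p+1}{2k-1}2^{2k-1}\gamma_k=1.
\]
This is the recursion defining the numbers $\gamma_{2k-1}^*$ of \cite{Taylor16}, so $\gamma_{2k-1}^*=2^{2k-1}\gamma_k$. The case $n=2p+1$ of our last identity for the $a_j$ is thus the formula of \cite[Theorems 7 and 8]{Taylor16}, obtained without the assumption made there.
\end{note}

\subsection{Reflection-reduction and complementarity}

Two more results of \cite{Taylor08} follow at once from Lemma \ref{sumlemma}.

\begin{corollary}
If $C$ is an $n$-copula and $S\subseteq\nbar$, then
\[
  \kappa_n(\sigma_S^*(C))=\sum_{T\subseteq S}(-1)^{|S|-|T|}\,r_{n-1}\cdots r_{n-|T|}\,\kappa_{n-|T|}(C_T).
\]
The right side is unchanged when $S$ is replaced by $\nbar-S$.
\end{corollary}

\begin{proof}
The formula is the inclusion--exclusion inverse of Lemma \ref{sumlemma}. The second statement then follows from \eqref{dual}.
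\end{proof}

Multiplying by $r_n$ and letting $C$ be a marginal of a larger copula, one recovers Theorems 4 and 5 of \cite{Taylor08}.

\subsection{Positivity of the transition constants}

The two sides of \eqref{ubident} have several factors $r_k$ in common. Whether such factors can vanish was left open in \cite{Taylor08}. The next result is not needed for Theorem \ref{ubeda}, but it shows that they may always be cancelled.

\begin{proposition}\label{positive}
Every measure of concordance has $r_n>0$ for all $n\geq2$.
\end{proposition}

\begin{proof}
The $(n+1)$-copula $E=t_1\min(t_2,\cdots,t_{n+1})$ satisfies $E\geq\Pi$, and both $E$ and $\Pi$ are fixed by the reflection of all coordinates. Also $\sigma_1^*(E)=E$ and $E_1=M$. So A7, A1, and A2 give $r_n=2\kappa_{n+1}(E)\geq0$.

Suppose $r_n=0$. For a random vector $V$ with $n+1$ continuously distributed coordinates, write $\kappa(V)$ for the value of $\kappa_{n+1}$ at its copula. By \eqref{tp}, negating one coordinate of $V$ negates $\kappa(V)$, and so negating two preserves it. Let $X,Y,Z$ be independent standard normal variables, and let $\mathbf{X}$ stand for $n-2$ repetitions of $X$. We claim that
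\begin{align*}
  1=\kappa(X,X,X,\mathbf{X})&=\kappa(-X,-X,X,\mathbf{X})\\
   \leq\kappa(Y,Y,X,\mathbf{X})&=\kappa(Y,-Y,-X,\mathbf{X})\\
   \leq\kappa(Y,Z,-X,\mathbf{X})&=0,
\end{align*}
which is absurd. The first equality is A1, and the next two each negate two coordinates. The last holds because negating $Z$ does not change the distribution of the vector.

It remains to check the two inequalities. Each vector $V$ above has standard normal coordinates and is distributed like $-V$. To apply A2 it is therefore enough to compare joint distribution functions. With $\Phi$ the standard normal distribution function, we have
\[
  \Pr(-X\leq u,\ X\leq v)=\max(\Phi(u)+\Phi(v)-1,\,0)\leq\Phi(u)\Phi(v).
\]
At a point $x\in\R^{n+1}$, the first comparison is this inequality with $u=\min(x_1,x_2)$ and $v=\min(x_3,\cdots,x_{n+1})$. The second is the same inequality for $Y$, with $u=x_2$ and $v=x_1$, multiplied by the distribution function of $(-X,\mathbf{X})$.
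\end{proof}

Consequently, for every $n$-copula $C$ and $3\leq 2p+1\leq n$,
\[
  \fB_{2p+1}(C)=\sum_{j=1}^{p}\gamma_{p-j+1}\binom{n-2j}{2p-2j+1}\,r_{2p}\cdots r_{2j}\,\fB_{2j}(C).
\]

\subsection{Questions}

We close with two matters that are not addressed above.
\begin{enumerate}
  \item Which positive sequences $\{r_n\}$ belong to a measure of concordance? This includes the other half of Question 1 of \cite{Taylor08}, whether $\{r_n\}$ must converge.
  \item For a given measure of concordance, which polynomials $P$ arise from $n$-copulas? The functional equation supplies linear equalities among the coefficients, and one would like to know the accompanying inequalities.
\end{enumerate}

\end{document}
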